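# Which transition does common noise synchronize? Onsets of up and down states in the weak-noise limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the timing of transitions in two uncoupled neural populations that receive partially correlated noise. In cortical recordings, down states begin more synchronously than up states (Volgushev et al., 2006). We ask whether common noise alone can distinguish the two transitions. We use the stochastic hybrid model of McCleney and Kilpatrick (2015), which has a Heaviside firing rate, instantaneous activity, and noisy adaptation. For any two oscillating populations with the same adaptation timescale, we derive the weak-noise limit of the cross-correlogram of each type of onset. At lags on the order of the noise variance there is a peak at exactly zero lag, even when the periods are incommensurate. We compute its Laplace transform, its area, and its power-law singularity. If both populations spend longer up than down, down onsets coincide more often than up onsets in every symmetric window on this scale, and the order reverses if both spend longer down than up. This comparison holds when the periods are incommensurate or weak noise changes them in the same proportion, which includes identical populations.

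## 1 Introduction

During slow wave sleep and anesthesia, cortical networks alternate between active *up* states and silent *down* states (Steriade et al., 1993). The alternation is coordinated over many millimeters, but not equally at its two transitions: silence begins more synchronously than activity (Volgushev et al., 2006). This suggests a dedicated mechanism for ending up states, such as synaptic inhibition (Chen et al., 2012). McCleney and Kilpatrick (2015) proposed that distant populations could instead be coordinated by common noise, and computed the density of the phase difference between two identical adapting populations. That density assigns the same precision to both transitions, so it leaves open whether common noise can favor one of them.

Two approaches to correlated oscillators are relevant here. Phase reduction gives the stationary phase difference for identical oscillators (Teramae and Tanaka, 2004; Nakao et al., 2007), and for heterogeneous ones with nearly equal frequencies (Burton et al., 2012; Zhou et al., 2013). It resolves lags comparable to the period. Alternatively, correlograms of integrate-and-fire neurons have been computed by linear response for weak input correlation (Ostojic et al., 2009), and by a numerically solved eigenfunction expansion for strong correlation (Deniz and Rotter, 2017). It is also known that the difference between the passage times of two positively correlated Brownian motions has an unbounded density (Metzler, 2010; Kou and Zhong, 2016). We know of no earlier closed form for the weak-noise zero-lag peak of stationary threshold oscillators, or of a theorem comparing the peaks of two transitions.

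In this paper, we obtain both for the non-smooth, timescale-separated model of McCleney and Kilpatrick. Let the noise have amplitude $\sigma\to0$ and correlation $\rho\in(0,1)$. At lags of order one, the two onset correlograms are equal for identical populations and flat for incommensurate periods. At lags of order $\sigma^2$, each has a peak whose shape depends only on $\rho$ and on the speeds at which the adaptation variables reach threshold. Slower arrival raises the profile at every lag, and the longer state ends with the slower arrival. Thus, under the conditions of Theorem 6, *common noise favors the transition that ends the longer state*.

The paper is organized as follows. Section 2 defines the model, and section 3 constructs an exact phase for one population. Section 4 treats lags of order one. In section 5 we prove a local limit theorem for the phases and use it to reach lags of order $\sigma^2$. We compute the peak in section 6 and compare the two transitions in section 7.

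## 2 Adaptive neural populations: hybrid model and onset correlograms

**Single population model.** We measure time in units of the adaptation timescale $\tau$. The activity $u\in\{0,1\}$ and the adaptation $a$ obey
$$
da=(\phi u-a)\,dt+\sigma\,dW,\qquad u:1\to0\ \text{ at } a=I+\alpha,\qquad u:0\to1\ \text{ at } a=I. \tag{1}
$$
Here $\alpha>0$ is the recurrent excitation, $\phi$ the adaptation strength, and $I$ the tonic input. We assume $0<I<\phi-\alpha$, so the population oscillates without noise. We label down onsets by $\downarrow$ and up onsets by $\uparrow$. The noise-free speeds of $a$ on arrival at these transitions are
$$
v^\downarrow=\phi-\alpha-I,\qquad v^\uparrow=I .
$$
The distance $y$ from $a$ to the next threshold satisfies
$$
dy=-(v^\downarrow+y)\,dt-\sigma\,dW\ \ \text{(up)},\qquad dy=-(v^\uparrow+y)\,dt+\sigma\,dW\ \ \text{(down)}, \tag{2}
$$
and is reset from $0$ to $\alpha$ at each transition. The noise-free up duration, down duration, and period are
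$$
U=\ln(1+\alpha/v^\downarrow),\qquad D=\ln(1+\alpha/v^\uparrow),\qquad T=U+D. \tag{3}
$$
In particular, $U>D$ exactly when $v^\downarrow<v^\uparrow$.

**Dual population model.** We take two copies of (1) with arbitrary fixed parameters $(I_j,\alpha_j,\phi_j)$ in this range, and $d\langle W_1,W_2\rangle=\rho\,dt$ with $0<\rho<1$. In the notation of McCleney and Kilpatrick, $\sigma^2=\tau\sigma_a^2$ and $\rho=\chi_a^2$.

The pair has a unique stationary law by Harris' theorem. Indeed, $a_1^2+a_2^2$ is a Lyapunov function. By Girsanov's theorem, the process started in a bounded set lies at time one in a given ball of $\{a_1<I_1,\ a_2<I_2\}$ with probability bounded below. In that region both populations are up and follow a nondegenerate linear equation, which gives the minorization condition. We work under the stationary law throughout.

**Onset correlograms.** Let $\omega_j$ be the mean frequency of population $j$. Letting $t_j$ range over its down onsets, define
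$$
\mathcal C_\sigma^\downarrow(B)=\frac{1}{\omega_1\omega_2}\,\mathbb E\,\#\{(t_1,t_2):\ t_1\in[0,1],\ t_2-t_1\in B\},
$$
and define $\mathcal C_\sigma^\uparrow$ in the same way from up onsets. Independent populations would give Lebesgue measure.

Below, $c$ and $C$ are positive constants independent of small $\sigma$. A quantity is *negligible* if it is $O(\sigma^n)$ for every $n$. Successive state durations of one population are independent, and each exceeds some fixed $c$ with probability at least $1/2$. Onset counts in bounded intervals therefore have uniformly bounded moments of all orders. By the Cauchy–Schwarz inequality, we may discard events of negligible probability when counting pairs.

## 3 Phase of a single noisy population

We begin by constructing a phase with exactly constant drift. This is the mean-return-time phase of Schwabedal and Pikovsky (2013) and Cao et al. (2020), which is explicit for (1). For $v=v^\downarrow$ or $v^\uparrow$, put
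$$
h(y)=\int_0^\infty e^{-(v+y)r-\sigma^2r^2/4}\,dr=\frac1{v+y}-\frac{\sigma^2}{2(v+y)^3}+O(\sigma^4).
$$
The expansion is uniform in $y\ge0$, and $|h'|\le v^{-2}$. Since $h$ is bounded and $\frac{\sigma^2}{2}h'-(v+y)h=-1$, the mean time to threshold in (2) is $\mathcal T(y)=\int_0^yh$. Hence
$$
\frac1\omega=\mathcal T^\downarrow(\alpha)+\mathcal T^\uparrow(\alpha)=T-b\sigma^2+O(\sigma^4),\qquad b=\frac14\sum_{\bullet\in\{\downarrow,\uparrow\}}\left[\frac1{(v^\bullet)^2}-\frac1{(v^\bullet+\alpha)^2}\right]. \tag{4}
$$

Define $\Theta\in\mathbb R/\mathbb Z$ as $\omega[\mathcal T^\downarrow(\alpha)-\mathcal T^\downarrow(y)]$ in the up state and $-\omega\mathcal T^\uparrow(y)$ in the down state. It is continuous at both transitions, so Itô's formula gives
$$
d\Theta=\omega\,dt+\sigma\zeta\,dW,\qquad \zeta=\omega h^\downarrow(y)\ \text{(up)},\qquad \zeta=-\omega h^\uparrow(y)\ \text{(down)}. \tag{5}
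$$

Each phase $\theta$ corresponds to exactly one state with $0<y\le\alpha$. Let $Z^\sigma(\theta)$ be the value of $\zeta$ there. Then $c\le|Z^\sigma|\le C$, and $Z^\sigma$ is uniformly Lipschitz between its two jumps. Locally uniformly away from the limiting jumps, $TZ^\sigma(t/T)$ converges to the $T$-periodic function
$$
z(t)=\frac{e^t}{v^\downarrow+\alpha}\quad(0<t<U),\qquad z(t)=-\frac{e^{t-U}}{v^\uparrow+\alpha}\quad(U<t<T). \tag{6}
$$
Up to normalization, this is the adaptation phase sensitivity found by McCleney and Kilpatrick.

Noise can also push $y$ above $\alpha$. In either state, the stationary density of $y$ is
$$
\frac{2\omega}{\sigma^2}\int_0^{\min(y,\alpha)}e^{[(v+r)^2-(v+y)^2]/\sigma^2}\,dr ,
$$
so $\mathbb P(y>\alpha+\sigma)\le Ce^{-c/\sigma}$. We call states with $y\le\alpha+\sigma$ *regular*. At a regular state, $\zeta=Z^\sigma(\Theta)$ unless $\Theta$ is within $C\sigma$ of a jump.

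## 4 Lag between two uncoupled populations

We now find the correlograms at lags of order one. The calculation is the averaging of Nakao et al. (2007), which (5) lets us justify despite the discontinuities.

Let $\mu_\sigma$ be the law of $\Theta=(\Theta_1,\Theta_2)$ on the torus, and write $\omega=(\omega_1,\omega_2)$. Stationarity gives, for smooth $f$,
$$
\mathbb E\Big[\omega\cdot\nabla f(\Theta)+\frac{\sigma^2}{2}\hat A:\nabla^2f(\Theta)\Big]=0,\qquad \hat A=\begin{pmatrix}\zeta_1^2&\rho\zeta_1\zeta_2\\ \rho\zeta_1\zeta_2&\zeta_2^2\end{pmatrix}. \tag{7}
$$
Thus every weak limit $\mu$ of $\mu_\sigma$ is invariant under the linear flow with velocity $(1/T_1,1/T_2)$. Its marginals are uniform, so it gives no mass to the lines where a phase sensitivity jumps. If $T_1/T_2$ is irrational, $\mu$ is Lebesgue measure. In that case we let the symbol $M(\cdot)$ stand for the constant $1$.

Otherwise, write $T_j=n_jL$ with coprime integers $n_j$. The orbits of the flow are the level sets of the lag $x(\theta)=T_1\theta_1-T_2\theta_2\in\mathbb R/L\mathbb Z$. With $\langle\cdot\rangle$ denoting the time average, set
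$$
g(x)=\langle z_1(t)z_2(t-x)\rangle,\qquad Q=\langle z_1^2\rangle+\langle z_2^2\rangle-2\rho g,\qquad \Delta=\frac{b_1}{T_1}-\frac{b_2}{T_2}. \tag{8}
$$
The function $Q$ is continuous and positive. The constant $\Delta$ is the detuning caused by noise, since $T_1\omega_1-T_2\omega_2=\Delta\sigma^2+O(\sigma^4)$ by (4).

Take $f=F(x)$ in (7), divide by $\sigma^2$, pass to the limit, and average along orbits. The law $\mu^x$ of the lag then satisfies
$$
\int\Big(\Delta F'+\tfrac12QF''\Big)\,d\mu^x=0 .
$$
So $n=Q\mu^x$ solves $n'-2\Delta n/Q=\text{const}$ in distributions, and is therefore a $C^1$ function. The periodic solutions of this equation, as the constant varies, are the multiples of one positive function. Consequently $\mu_\sigma\to M(x(\theta))\,d\theta$, where $M$ is the positive continuous $L$-periodic solution of
$$
(QM)''=2\Delta M',\qquad \frac1L\int_0^LM=1. \tag{9}
$$

Starting from regular states whose phases converge to a point off the jump lines, onset times converge in probability to their noise-free values. These have up-onset lags $x$ and down-onset lags $x+U_2-U_1$, modulo $L$. Since the counts have bounded moments, we obtain the following in both the rational and irrational cases.

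**Proposition 1.** *As $\sigma\to0$, $\mu_\sigma\to M(x(\theta))\,d\theta$ weakly, and*
$$
\mathcal C^\uparrow_\sigma(dt)\to M(t)\,dt,\qquad \mathcal C^\downarrow_\sigma(dt)\to M(t+U_1-U_2)\,dt\qquad\text{vaguely.}
$$

We write $M^\uparrow=M(0)$ and $M^\downarrow=M(U_1-U_2)$ for the heights at zero lag. To compare them, suppose the periods are commensurate and $\Delta=0$. Then $M\propto1/Q$ is an increasing function of $g$.

Put $m_j=(U_j-D_j)/2$. By (3) and (6),
$$
z_j'-z_j=\frac{2\sinh(T_j/2)}{\alpha_j}\left(e^{-m_j}\delta_0-e^{m_j}\delta_{U_j}\right)
$$
on $\mathbb R/T_j\mathbb Z$. When we cross-correlate these two identities, the first derivatives cancel. On $\mathbb R/L\mathbb Z$ this leaves
$$
g-g''=c\left(e^{-m_1-m_2}\delta_0+e^{m_1+m_2}\delta_{U_1-U_2}-e^{m_2-m_1}\delta_{-U_2}-e^{m_1-m_2}\delta_{U_1}\right). \tag{10}
$$
The Green's function of $1-\partial_x^2$ is a positive multiple of the even periodic function $K$ with $K(x)=\cosh(x-L/2)$ on $[0,L]$. Hence $g(U_1-U_2)-g(0)$ is a positive multiple of
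$$
\sinh(m_1+m_2)\,[K(0)-K(U_1-U_2)]+\sinh(m_2-m_1)\,[K(U_2)-K(U_1)]. \tag{11}
$$

Now let $m_1,m_2>0$. The function $K(0)-K(x)$ is a concave increasing function of $\operatorname{dist}(x,L\mathbb Z)$ that vanishes at zero, so it is subadditive. The second bracket in (11) is therefore no larger in modulus than the first. Since $\sinh(m_1+m_2)>|\sinh(m_2-m_1)|$, the expression (11) is positive unless $U_1\equiv U_2\pmod L$.

Furthermore, $\langle z_j\rangle=2(\cosh U_j-\cosh D_j)/(\alpha_jT_j)>0$, so $g$ has positive mean and a positive maximum. Near a maximizer other than $0$ or $U_1-U_2$, equation (10) would give $g''\ge g>0$, which is impossible. This proves the next result.

**Proposition 2.** *Suppose $T_1/T_2$ is rational, $\Delta=0$, and $U_j>D_j$ for $j=1,2$. Then $M$ attains its maximum only at $x\equiv U_1-U_2\pmod L$. In particular, $M^\downarrow\ge M^\uparrow$.*

Thus, when such populations cannot align both transitions, the most likely lag aligns their down onsets exactly.

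## 5 Coincident onsets

Proposition 1 does not resolve lags that shrink with $\sigma$. We reach the scale $\sigma^2$ in two steps.

**Phases on the scale $\sigma$.** We first show that $\mu_\sigma$ is locally flat, by freezing coefficients along a noise-free orbit as in the classical parametrix method. Let $A(\theta)$ be the matrix $\hat A$ with $Z_j^\sigma(\theta_j)$ in place of $\zeta_j$. It is uniformly positive definite because $\rho<1$. Let $\mathcal N_V$ be the centered Gaussian density with covariance $V$, periodized when used on the torus, and put
$$
\Lambda_\sigma=\sup_{\theta,\ \sigma\le r\le1}r^{-2}\mu_\sigma(B(\theta,r))<\infty .
$$
For fixed $\theta$, define
$$
f_t=\mathcal N_{V_t}(\,\cdot-\theta+\omega t),\qquad V_t=\sigma^2\Big(\mathrm{Id}+\int_0^tA(\theta-\omega s)\,ds\Big).
$$
Then $\partial_tf_t=\omega\cdot\nabla f_t+\frac{\sigma^2}2A(\theta-\omega t):\nabla^2f_t$ for almost every $t$, and (7) yields
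$$
\frac{d}{dt}\mathbb Ef_t(\Theta)=\frac{\sigma^2}{2}\,\mathbb E\big[(A(\theta-\omega t)-\hat A):\nabla^2f_t(\Theta)\big]. \tag{12}
$$

Let $r_t=\sigma\sqrt{1+t}$, and let $d_t$ be the distance from $\theta-\omega t$ to the jump lines of $A$. If the state is regular and $\xi\in\mathbb R^2$ is any lift of $\Theta-\theta+\omega t$, then
$$
|A(\theta-\omega t)-\hat A|\le C|\xi|+C\,\mathbf 1\{d_t\le|\xi|+C\sigma\},\qquad |\nabla^2\mathcal N_{V_t}(\xi)|\le Cr_t^{-4}e^{-c|\xi|^2/r_t^2}.
$$
The indicator is at most $Ce^{(|\xi|-d_t)/r_t}$. Summing over squares of side $r_t\le1/4$, we find that (12) is bounded in modulus by
$$
C\Lambda_\sigma\,\sigma^2r_t^{-2}\big(r_t+e^{-d_t/r_t}\big)
$$
plus a negligible term from irregular states. The orbit crosses the jump lines transversally and at a bounded rate, so $\int_n^{n+1}e^{-d_t/r_t}dt\le Cr_n$.

Fix $\eta\le1/4$ and integrate up to the time $t_\eta$ at which $r_t=\eta$. Since $\sum_{n\le t_\eta}\sigma^2/r_n\le C\eta$, we get, uniformly in $\theta$,
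$$
|\mathbb Ef_0(\Theta)-\mathbb Ef_{t_\eta}(\Theta)|\le C\eta\Lambda_\sigma+o(1). \tag{13}
$$

Covering larger balls by balls of radius $\sigma$ shows that $\Lambda_\sigma\le C\sup_\theta\mathbb Ef_0(\Theta)$. Also $f_{t_\eta}\le C\eta^{-2}$. Thus $\Lambda_\sigma\le C\eta^{-2}+C\eta\Lambda_\sigma+o(1)$, and choosing $\eta$ small shows that $\Lambda_\sigma$ stays bounded.

For fixed $\eta$, the functions $f_{t_\eta}$ lie in a compact family of continuous functions, so Proposition 1 applies to them uniformly. Their width is $O(\eta)$, and in the commensurate case $x(\theta-\omega t_\eta)=x(\theta)+O(\eta^2)$. Letting $\sigma\to0$ and then $\eta\to0$ in (13) gives
$$
\sup_\theta\big|\mathbb E\,\mathcal N_{\sigma^2\mathrm{Id}}(\Theta-\theta)-M(x(\theta))\big|\to0 .
$$
A tempered measure whose convolution with a Gaussian is constant is that constant times Lebesgue measure, by the Fourier transform. We have therefore proved the following.

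**Lemma 3.** *If $\theta_\sigma\to\theta_*$, the measures $B\mapsto\sigma^{-2}\mu_\sigma(\theta_\sigma+\sigma B)$, with $\mu_\sigma$ lifted periodically to $\mathbb R^2$, are uniformly bounded on unit balls and converge vaguely to $M(x(\theta_*))$ times Lebesgue measure.*

**Onsets on the scale $\sigma^2$.** To describe the limit, let $B_1,B_2$ be two-sided Brownian motions with correlation $\rho$. For $v_1,v_2>0$, put
$$
X_j(s)=v_js+B_j(s),\qquad S_j(s)=\sup_{r\le s}X_j(r).
$$
The random measures $dS_j$ are jointly stationary with intensities $v_j$. Define their correlogram $\Gamma_{v_1,v_2}$ by
$$
\mathbb E\Big[\int f_1\,dS_1\int f_2\,dS_2\Big]=v_1v_2\iint f_1(s)f_2(s+s')\,\Gamma_{v_1,v_2}(ds')\,ds \tag{14}
$$
for nonnegative $f_j\in C_c(\mathbb R)$. Write $\Gamma^\downarrow$ and $\Gamma^\uparrow$ for the cases $v_j=v_j^\downarrow$ and $v_j=v_j^\uparrow$.

We treat down onsets, with $v_j=v_j^\downarrow$. Up onsets are the same after changing the sign of both noises. Our aim is the limit of $\sigma^{-4}\mathbb E\,\Pi$, where
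$$
\Pi=\sum_{t_1}f_1(t_1/\sigma^2)\sum_{t_2}f_2(t_2/\sigma^2).
$$

Let $t_0=\min(U_1,U_2)/4$. Let $\Omega$ be the event that $|\sigma\int_{-2t_0}^te^s\,dW_j|\le\sigma^{3/4}$ for both $j$ and all $t\in[-2t_0,t_0]$. Its complement has negligible probability. During an up state,
$$
d[e^t(y_j+v_j)]=-\sigma e^t\,dW_j .
$$
On $\Omega$, an up state contained in $[-2t_0,t_0]$ would therefore last $U_j+o(1)>3t_0$, which is impossible. So each population has at most one down onset in this interval, and it ends an up state already in progress at time $-2t_0$.

Define
$$
\ell_j^0=e^{-2t_0}\big(y_j(-2t_0)+v_j\big),\qquad \ell_j=\ell_j^0-\sigma\int_{-2t_0}^{-t_0}e^s\,dW_j,\qquad X_j^\sigma(t)=v_je^t+\sigma\int_{-t_0}^te^s\,dW_j .
$$
Let $\hat t_j(\ell)$ be the first time after $-t_0$ at which $X_j^\sigma$ reaches $\ell$. Let $\mathcal H$ be the event that both populations are up at time $-2t_0$ and $|\ell^0-v|\le\sigma^{1/3}$.

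On $\mathcal H\cap\Omega$, the down onset of population $j$ occurs at $\hat t_j(\ell_j)$. Conversely, on $\Omega$, an onset at a time $O(\sigma^2)$ forces both $\ell_j^0$ and $\ell_j$ to be $v_j+O(\sigma^{3/4})$. Hence, on $\Omega$,
$$
\Pi=\mathbf 1_{\mathcal H}\,\mathbf 1\{|\ell-v|\le\sigma^{1/2}\}\prod_jf_j\big(\hat t_j(\ell_j)/\sigma^2\big). \tag{15}
$$

Restricted to $\mathcal H$, the vector $\ell$ has density
$$
p_\sigma(\ell)=\mathbb E[\mathbf 1_{\mathcal H}\,\mathcal N_{\sigma^2\Sigma}(\ell-\ell^0)]
$$
for a fixed positive definite $\Sigma$. On $\mathcal H$ the phases tend to $(U_j-2t_0)/T_j$, a point off the jump lines with lag $U_1-U_2$. Near this point the phase determines a regular state, and $|d\Theta_j/d\ell_j^0|\to1/(T_jv_j)$ uniformly on $\mathcal H$. Lemma 3, with its bound on unit balls controlling the Gaussian tails, gives
$$
p_\sigma(\ell)\to\frac{M^\downarrow}{T_1T_2v_1v_2}\qquad\text{uniformly for }|\ell-v|\le\sigma^{1/2}.
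$$

The processes $X_j^\sigma$ are independent of $(\mathcal H,\ell)$. If $S_j^\sigma$ is the running maximum of $X_j^\sigma$, integration over all levels above $X_j^\sigma(-t_0)$ gives
$$
\int f_j(\hat t_j(\ell)/\sigma^2)\,d\ell=\int f_j(t/\sigma^2)\,dS_j^\sigma(t).
$$
After division by $\sigma^2$, these integrals have bounded moments of all orders, since an increment of a running maximum is at most the oscillation of the path. On $\Omega$, only levels within $C\sigma^{3/4}$ of $v_j$ contribute. Taking expectations in (15), we obtain
$$
\sigma^{-4}\mathbb E\,\Pi=\frac{M^\downarrow}{T_1T_2v_1v_2}\,\mathbb E\prod_j\Big[\sigma^{-2}\int f_j(t/\sigma^2)\,dS_j^\sigma(t)\Big]+o(1). \tag{16}
$$

The processes $\sigma^{-2}[X_j^\sigma(\sigma^2s)-X_j^\sigma(0)]$ converge jointly in law, locally uniformly, to $X_j$. Read backward from $s=0$, each is a Gaussian martingale of variance at most $|s|$ plus a mean at most $-v_je^{-t_0}|s|$. Their suprema over $s\le-n$ thus tend to $-\infty$ in probability as $n\to\infty$, uniformly in $\sigma$. So the running maxima converge as well, and by the moment bounds the expectation in (16) tends to (14).

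Finally, stationarity gives
$$
\sigma^{-4}\mathbb E\,\Pi=\omega_1\omega_2\iint f_1(s)f_2(s+s')\,\sigma^{-2}\mathcal C_\sigma^\downarrow(\sigma^2ds')\,ds ,
$$
and products of test functions determine vague convergence.

**Theorem 4.** *For any two populations as in section 2, and $\bullet\in\{\downarrow,\uparrow\}$,*
$$
\sigma^{-2}\,\mathcal C_\sigma^\bullet(\sigma^2\,ds)\to M^\bullet\,\Gamma^\bullet(ds)\qquad\text{vaguely as }\sigma\to0 .
$$

## 6 Shape of the zero-lag peak

We now compute $\Gamma=\Gamma_{v_1,v_2}$. Define
$$
\beta=\arccos(-\rho),\qquad \kappa=\pi/\beta\in(1,2),\qquad Re^{i\vartheta}=v_2+v_1e^{i\beta},\quad 0<\vartheta<\beta .
$$
Exchanging the populations fixes $R$, replaces $\vartheta$ by $\beta-\vartheta$, and reflects $\Gamma$. Let $P_\kappa(\xi)=\cos(\kappa\arccos\xi)$, continued analytically to $\mathbb C\setminus(-\infty,-1]$, and put
$$
w(q)=P_\kappa\Big(\cos\vartheta+\frac{q\sin^2\beta}{R}\Big),\qquad \Phi(\lambda)=\sqrt{v_2^2+2\lambda}-v_2 .
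$$

The gaps $G_j=S_j-X_j$ form a stationary Brownian motion in the quadrant with drift $(-v_1,-v_2)$, unit variances, correlation $\rho$, and orthogonal reflection. Its boundary regulators are the $S_j$. For this process, Theorem 1 of Franceschi and Raschel (2017) states that, for $q>0$,
$$
\mathbb E\int_0^1e^{-qG_2(s)}\,dS_1(s)=\frac{v_1w'(0)\,q}{w(q)-w(0)} . \tag{17}
$$

The time $X_2$ takes to climb a height $\ell$ has Laplace transform $e^{-\Phi(\lambda)\ell}$. Given the past at time $s$, the conditional mean of $\int_s^\infty e^{-\lambda(s'-s)}dS_2(s')$ is therefore $e^{-\Phi G_2(s)}/\Phi$. This also holds at stopping times, so we may integrate it against $dS_1$. Using (17) and $w'(0)=\kappa\sin\beta\,\sin(\kappa\vartheta)/v_1$, we find
$$
\int_{(0,\infty)}e^{-\lambda s}\,\Gamma(ds)=\frac{w'(0)}{v_2[w(\Phi(\lambda))-w(0)]}=\frac{\kappa\sin\beta\,\sin\kappa\vartheta}{v_1v_2\,[\,w(\Phi(\lambda))-\cos\kappa\vartheta\,]} . \tag{18}
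$$
There is no atom at zero, because $S_2$ is continuous.

To determine the shape, take $\operatorname{Im}\lambda>0$. Then $\operatorname{Im}\Phi>0$ and $\operatorname{Re}\Phi>-v_2$. The argument $\xi=\cos\vartheta+\Phi\sin^2\beta/R$ thus lies in the upper half plane, and
$$
\operatorname{Re}\xi>-\rho\,\frac{v_1-\rho v_2}{R}>-\rho=\cos\beta .
$$
Write $\xi=\cosh(r+i\psi)$ with $r>0$ and $0<\psi<\pi$. Since $\beta>\pi/2$, the last inequality forces $\psi<\beta$. Hence
$$
\operatorname{Im}P_\kappa(\xi)=\sinh(\kappa r)\sin(\kappa\psi)>0 .
$$

So $w(\Phi(\lambda))-w(0)$ is analytic off $(-\infty,0]$, preserves the upper half plane, and increases from $0$ to $\infty$ along $(0,\infty)$. Such a function is a complete Bernstein function, and its reciprocal is a Stieltjes function (Schilling et al., 2012, Theorems 6.2 and 7.3). A Stieltjes function that vanishes at infinity is the Laplace transform of a completely monotone function. Thus $\Gamma$ has a completely monotone density on $(0,\infty)$.

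As $\lambda\to\infty$, we use $P_\kappa(\xi)\sim2^{\kappa-1}\xi^\kappa$ in (18). Karamata's theorem and the monotone density theorem give
$$
\Gamma(s)\sim c_\rho\,\frac{R^\kappa\sin\kappa\vartheta}{v_1v_2}\,|s|^{\kappa/2-1}\qquad(s\to0), \tag{19}
$$
where $c_\rho>0$ depends only on $\rho$. The coefficient is the same on both sides, since $\sin\kappa(\beta-\vartheta)=\sin\kappa\vartheta$. The exponent is the one that appears in the Brownian passage-time density of Metzler (2010).

As $\lambda\to0$, the right side of (18) is
$$
\frac1\lambda+\frac1{2v_2^2}-\frac{w''(0)}{2v_2w'(0)}+o(1).
$$
Thus $\Gamma(s)$ decreases to $1$. The equation $(1-\xi^2)P_\kappa''=\xi P_\kappa'-\kappa^2P_\kappa$ then gives
$$
\int_0^\infty(\Gamma-1)\,ds=\frac1{2v_2^2}-\frac1{2v_1^2}+\frac{\rho+\kappa\sin\beta\,\cot\kappa\vartheta}{2v_1v_2}.
$$
Exchanging the populations changes the sign of every term except $\rho/(2v_1v_2)$. Adding the two half-lines completes the proof of the following.

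**Theorem 5.** *For $v_1,v_2>0$ and $0<\rho<1$, the measure $\Gamma_{v_1,v_2}$ has a density that is completely monotone in $|s|$ on each side of zero. It is determined by (18), diverges at zero as in (19), tends to $1$ at infinity, and satisfies*
$$
\int_{-\infty}^{\infty}\big(\Gamma_{v_1,v_2}(s)-1\big)\,ds=\frac{\rho}{v_1v_2}. \tag{20}
$$

Heterogeneity can therefore skew the peak, but cannot move it away from zero lag.

## 7 Impact of up/down balance on onset synchrony

Equation (20) shows that slower arrival gives a peak of larger area. To compare arbitrary windows, we show that $\Gamma_{v_1,v_2}(s)$ is nonincreasing in each speed at every $s\neq0$.

Write $S_j(J)$ for the increment of $S_j$ over a bounded interval $J$. Apply Itô's formula to $F(G_1)$, where $F'(y)=(1-y/\varepsilon)_+$. This shows that $(2\varepsilon)^{-1}\int_J\mathbf 1\{G_1<\varepsilon\}\,ds\to S_1(J)$ in $L^2$. Since $\mathbb P(G_1<\varepsilon)=1-e^{-2v_1\varepsilon}$, it follows that
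$$
\frac{\mathbb E[S_1(J_1)S_2(J_2)]}{v_1v_2}=\lim_{\varepsilon\to0}\frac1{v_2}\int_{J_1}\mathbb E[S_2(J_2)\mid G_1(s)<\varepsilon]\,ds . \tag{21}
$$

The conditioning says that $Y(r)=\varepsilon+X_1(s)-X_1(s-r)$ stays positive for all $r\ge0$. By Doob's transform, the conditioned process solves
$$
dY=[v_1+k(v_1,Y)]\,dr+d\tilde B,\qquad Y(0)=\varepsilon,\qquad k(v,y)=\frac{2v}{e^{2vy}-1}.
$$
Use the same Brownian motion $\tilde B$ for all $v_1$. The total drift $v\coth(vy)$ increases with $v$, so $Y$ increases pathwise with $v_1$. The function $k$ decreases in both of its arguments. Therefore the extra drift $k(v_1,Y(r))$ decreases pathwise with $v_1$.

Under this coupling,
$$
B_1(s)-B_1(s-r)=\tilde B(r)+\int_0^rk(v_1,Y)\,dr',
$$
while increments after time $s$ are unaffected by the conditioning. So every forward increment of $B_1$ is nonincreasing in $v_1$. The same holds for $X_2$, because $B_2=\rho B_1+\sqrt{1-\rho^2}\,B'$ with $B'$ independent and $\rho>0$.

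For $J_2=[p,q]$,
$$
S_2(J_2)=\Big(\sup_{p\le s'\le q}\ \inf_{s''\le p}\,[X_2(s')-X_2(s'')]\Big)_+
$$
is nondecreasing in those increments. Hence (21) is nonincreasing in $v_1$ for all $J_1,J_2$. By (14) and continuity of $\Gamma$ away from zero, so is $\Gamma_{v_1,v_2}(s)$. Exchanging the populations gives monotonicity in $v_2$.

Now suppose $U_j>D_j$ for both populations, so that $v_j^\downarrow<v_j^\uparrow$. Then $\Gamma^\downarrow-\Gamma^\uparrow\ge0$. This difference is analytic on each half-line and has positive total integral by (20). Its integral over every interval $[-s_0,s_0]$ is therefore positive. Moreover, $M^\downarrow=M^\uparrow=1$ for incommensurate periods, and $M^\downarrow\ge M^\uparrow$ in the setting of Proposition 2.

The case $U_j<D_j$ follows from the symmetry
$$
(u,a,I,W)\mapsto(1-u,\ \phi-a,\ \phi-\alpha-I,\ -W),
$$
which exchanges the two transitions and preserves $T_j$ and $\Delta$. Finally, for identical populations $M^\downarrow=M^\uparrow$, and the coefficient in (19) is proportional to $v^{\kappa-2}$. Combining these facts with Theorem 4 gives our main result.

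**Theorem 6.** *Consider two populations as in section 2. For every $s_0>0$, the ratio of down-onset to up-onset coincidence rates has the limit*
$$
\mathcal R(s_0)=\lim_{\sigma\to0}\frac{\mathcal C_\sigma^\downarrow([-s_0\sigma^2,s_0\sigma^2])}{\mathcal C_\sigma^\uparrow([-s_0\sigma^2,s_0\sigma^2])}=\frac{M^\downarrow\int_{-s_0}^{s_0}\Gamma^\downarrow}{M^\uparrow\int_{-s_0}^{s_0}\Gamma^\uparrow}.
$$
*Assume in addition that $T_1/T_2$ is irrational or that $\Delta=0$.*

1. *If $U_j>D_j$ for $j=1,2$, then $\mathcal R(s_0)>1$ for every $s_0>0$.*
2. *If $U_j<D_j$ for $j=1,2$, then $\mathcal R(s_0)<1$ for every $s_0>0$.*
3. *For identical populations, $\mathcal R(s_0)-1$ has the sign of $U-D$, and*
$$
\lim_{s_0\to0}\mathcal R(s_0)=\left(\frac{I}{\phi-\alpha-I}\right)^{2-\pi/\arccos(-\rho)} . \tag{22}
$$

For identical populations, the preference reverses at $I=(\phi-\alpha)/2$, the input at which McCleney and Kilpatrick found the shortest period. With $\alpha=0.5$, $\phi=1$, $I=0.4$ and $\chi_a=0.95$, the ratio (22) is about $3.2$, although the two limits in Proposition 1 are identical.

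## 8 Discussion

We have shown that common noise alone can synchronize one transition of a slow oscillation more precisely than the other. In the hybrid model, the weak-noise correlogram near zero lag is a product of two factors. The first is the value of the familiar phase-difference density. The second comes from the final approach to threshold, and it persists even when the periods are incommensurate and the phases become independent. Under the hypotheses of Theorem 6, their product favors the transition that ends the longer state.

Our study was motivated by the precise onset of silence reported by Volgushev et al. (2006). The result shows that an asymmetry of this sign does not by itself require a signal that terminates up states. It also suggests a test, since in the model the asymmetry reverses when down states become the longer ones.

There are several limitations. We separated the timescales before letting the noise vanish, and we have not treated a sigmoidal firing rate, a finite activity timescale, or perfectly correlated noise. We expect the first two to round off the singularity in (19). Theorems 4 and 5 cover all parameter pairs, but we do not claim a general ordering when the periods are commensurate with $\Delta\ne0$, or when one population is mostly up and the other mostly down. In those cases the limiting ratio can be evaluated from (9) and (18). Whether the ordering for identical populations holds at every noise amplitude remains open.
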